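\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\unif}{{\sf Unif}}
\newcommand{\chisq}{{\sf ChiSq}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\hatG}{\widehat{G}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\Tn}{T_{(n)}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{Sharp validity bounds for generalized inferential models with censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The generalized inferential model of Cahoon and Martin calibrates the relative likelihood of censored data by simulation, with a Kaplan--Meier estimate standing in for the unknown censoring distribution. Its plausibility at the true parameter is known to be uniform in the limit. In this paper, we determine its calibration error, with an explicit leading term and a remainder $O(n^{-5/2+\eps})$. The result is uniform over all levels and over all censoring distributions whose censoring rate is bounded away from one. Under bounded follow-up the error is $O(n^{-2})$. Its exact worst-case order is $n^{-2}(\log n)^2$ in the exponential and log-normal models and $n^{-2}(\log n)^2(\log\log n)^4$ in the Weibull model, and in all three the method fails to be exactly valid. Moving the leftover Kaplan--Meier mass from infinity to the largest observation reduces the worst-case undercoverage to $O(n^{-2})$, and an adjusted association attains any prescribed polynomial order with one layer of simulation.
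\smallskip

\emph{Keywords and phrases:} Bartlett factor; Edgeworth expansion; Kaplan--Meier estimator; plausibility; relative likelihood.
\end{abstract}

\section{Introduction}
\label{S:intro}

In a time-to-event study, some subjects leave observation before their event occurs, and only a lower bound on their event time is recorded. The mechanism behind this {\em right censoring} is seldom known. It drops out of the likelihood but not out of the likelihood's sampling distribution, so any method that promises calibrated inference in small samples has to account for it.

Let the event times $X_1,\ldots,X_n$ be iid from $F_\theta$, where $\theta$ lies in an open set $\Theta\subseteq\RR^k$. Independently of these, let the censoring times $C_1,\ldots,C_n$ be iid from an unknown distribution $G$ on $(0,\infty]$. The data $Y$ consist of
\[ T_i=\min(X_i,C_i), \quad D_i=1(X_i\le C_i), \quad i=1,\ldots,n. \]
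With $f_\theta$ the density and $\bar F_\theta=1-F_\theta$, the likelihood and relative likelihood are
\[ L_Y(\theta)=\prod_{i=1}^n f_\theta(T_i)^{D_i}\bar F_\theta(T_i)^{1-D_i}, \qquad R_Y(\theta)=\frac{L_Y(\theta)}{\sup_\vartheta L_Y(\vartheta)}. \]
\citet{cm} turn $R_Y(\theta)$ into a plausibility by comparing it with its values in samples simulated from $F_\theta$ and a Kaplan--Meier estimate of $G$. Their Theorem~1 says that the plausibility of the true $\theta$ converges in distribution to $\unif(0,1)$. It gives no rate and no uniformity in $G$. From simulations with $n$ as small as 15, they suggest that more is true, and they leave validity in finite samples open.

In this paper, we find the leading term of the calibration error of that same procedure in smooth models. The error is $n^{-2}B_n(G)$ times a known function of the level, where $B_n(G)$ is explicit and grows more slowly than any power of $n$. Nothing is assumed about the continuity, support or tail of $G$. The formula gives matching upper and lower worst-case bounds in each of the three models that Cahoon and Martin consider. It also shows that exact validity fails, even for exponential lifetimes with exponential censoring.

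For uncensored data with a finite-dimensional nuisance parameter, the high accuracy of a bootstrapped likelihood ratio test is well understood \citep{beran1988}; see \citet{chandra1979} and \citet{bnh1988} for the underlying expansions. Less is available under censoring. \citet{hjort1992} gives first-order theory for resampling from a parametric lifetime model and a Kaplan--Meier censoring estimate. \citet{jensen1987} treats standardized likelihood ratio statistics for partly discrete data, including censored exponential lifetimes. Closest to our problem, \citet{jeng2005} prove second-order accuracy of bootstrapped likelihood ratio statistics under time censoring, where there is no censoring distribution to estimate. \citet{pierce2015} avoid estimating it in Cox regression by using a reference censoring model. On the inferential model side, the large-sample theory of \citet{mw2025} concerns first-order efficiency. We know of no earlier rigorous rate for the Kaplan--Meier plug-in plausibility.

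Three things stand in the way of the usual argument. The log-likelihood derivatives can have a lattice component, so Cram\'er's condition may fail. The Kaplan--Meier estimator is a discontinuous function of the event times. Finally, its behavior at the very last observation turns out to enter the leading term.

Section~\ref{S:background} reviews the plug-in construction and the Bartlett factor. The results are stated in Section~\ref{S:main} and applied in Section~\ref{S:examples}. Section~\ref{S:discuss} concludes, and the proofs are in the appendices.

\section{Background}
\label{S:background}

\subsection{Plug-in inferential models}

The inferential models considered here \citep{imbasics,gim} are determined by a plausibility contour $p_y(\theta)$, with $p_y(A)=\sup_{\theta\in A}p_y(\theta)$ for $A\subseteq\Theta$. Such a model is {\em valid} if $\prob_{\theta,G}\{p_Y(\theta)\le\alpha\}\le\alpha$ for all $\alpha$, $\theta$ and $G$. Any upper bound on this probability also bounds $\prob_{\theta,G}\{p_Y(A)\le\alpha\}$ for every true hypothesis $A$. If $G$ were known, a valid contour would be
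\[ p_y(\theta;G)=H^n_{\theta,G}(R_y(\theta)), \qquad H^n_{\theta,G}(r)=\prob_{\theta,G}\{R_Y(\theta)\le r\}. \]

Write $S=1-G$, $\Tn=\max_iT_i$ and $K(s)=\#\{i:T_i\ge s\}$. The product-limit estimator \citep{km1958} of $S$ is
\[ \hatS(t)=\prod_{s\le t\wedge\Tn}\Bigl(1-\frac{\#\{i:T_i=s,\,D_i=0\}}{K(s)}\Bigr). \]
If the largest observation is an event, mass $\hatS(\Tn)$ is left over. \citet{cm} put it at infinity, while the convention of \citet{efron1967} puts it at $\Tn$. To cover both, we let $\hatG$ have survival function $\hatS(t)$ for $t<\Tn$ and $\lambda\hatS(\Tn)$ for $\Tn\le t<\infty$. Thus $\lambda=1$ is the original method and $\lambda=0$ is Efron's version. Our object of study is the calibration error
\[ \err_n(\alpha,G)=\prob_{\theta,G}\{p_Y(\theta;\hatG)\le\alpha\}-\alpha. \]
It is positive exactly when the region $\{\vartheta:p_Y(\vartheta;\hatG)>\alpha\}$ undercovers.

\subsection{The Bartlett factor}
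\label{SS:bartlett}

Let $h_\vartheta$ and $\Lambda_\vartheta$ be the hazard and cumulative hazard of $F_\vartheta$, so that one observation has log-likelihood $\ell_\vartheta(t,d)=d\log h_\vartheta(t)-\Lambda_\vartheta(t)$. The symbols $\partial$, $\partial_r$ and $\partial^\nu$ denote derivatives in $\vartheta$. An omitted parameter is the true value $\theta$. Put $W=-2\log R_Y(\theta)$.

Let $\kappa_{rs}(\vartheta)=\E_{\vartheta,G}\,\partial_r\partial_s\ell_\vartheta$, and define $\kappa_{rst}$ and $\kappa_{rstu}$ likewise. Superscripts in parentheses denote derivatives, as in $\kappa_{rs}^{(t)}=\partial_t\kappa_{rs}$, and $(\kappa^{rs})$ is the inverse of $(\kappa_{rs})$. Summing over repeated indices, set
\begin{align}
b={}&\kappa^{rs}\kappa^{tu}\bigl(\tfrac14\kappa_{rstu}-\kappa_{rst}^{(u)}+\kappa_{rt}^{(su)}\bigr)
-\kappa^{rs}\kappa^{tu}\kappa^{vw}\bigl\{\kappa_{rtv}(\tfrac16\kappa_{suw}-\kappa_{sw}^{(u)}) \notag\\
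&\qquad+\kappa_{rtu}(\tfrac14\kappa_{svw}-\kappa_{sw}^{(v)})+\kappa_{rt}^{(v)}\kappa_{sw}^{(u)}+\kappa_{rt}^{(u)}\kappa_{sw}^{(v)}\bigr\}. \label{eq:lawley}
\end{align}
We use the following theorem of \citet{lawley1956}; see also \citet[Ch.~7]{mccullagh1987}. {\em If $W$ is replaced by its Taylor expansion in the sample means of the log-likelihood derivatives, then each of its moments agrees with that of $\{1+b/(kn)\}\chisq(k)$ through terms of order $n^{-1}$.} This is an algebraic consequence of Bartlett's identities and does not require continuous data.

Each $\kappa$ with subscripts is linear in $G$, because
\[ \E_{\vartheta,G}\,\partial^\nu\ell_\vartheta=\int_0^\infty e_\nu f_\vartheta S\,dt, \qquad e_\nu=\partial^\nu\log h_\vartheta-\frac{\partial^\nu h_\vartheta}{h_\vartheta}. \]
Hence $b=b(\mu)$ is a rational function of the vector
\begin{equation}
\label{eq:mu}
\mu=\mu(G)=\int wS\,dF
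\end{equation}
that lists the $\kappa$'s and their derivatives in \eqref{eq:lawley}. The components of $w$ are the known functions $\partial^{\nu'}(e_\nu f)/f$ with $|\nu|\ge2$ and $|\nu|+|\nu'|\le4$.

\section{Higher-order validity under censoring}
\label{S:main}

\subsection{Construction of the leading term}

Fix $\theta$ and, for $\delta\in(0,1)$, let
\[ \G_\delta=\{G:\prob_{\theta,G}(D_1=1)\ge\delta\}. \]
This is our only restriction on $G$. On the lifetime model we impose the following.
\begin{itemize}
\item[C1.] The hazard $h_\vartheta(t)$ is positive and infinitely differentiable on $\Theta\times(0,\infty)$. With suprema over some fixed ball around $\theta$, the envelopes
\[ E_\nu(t)=\sup_\vartheta|\partial^\nu\log h_\vartheta(t)|+\int_0^t\sup_\vartheta|\partial^\nu h_\vartheta(s)|\,ds, \quad \nu\ne0, \]
satisfy $\int E_\nu(t)^q\sup_\vartheta f_\vartheta(t)\,dt<\infty$ for all $q\ge0$.
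\item[C2.] No nontrivial linear combination of the components of $\partial\log f(t)$ is constant on an interval $(0,\tau)$.
\item[C3.] For every $\delta$, every $q$ and every neighborhood $\mathcal N$ of $\theta$, the probability that $\sup_{\vartheta\notin\mathcal N}L_Y(\vartheta)>L_Y(\theta)$ is $O(n^{-q})$, uniformly over $\G_\delta$.
\end{itemize}
Under C1, every $G$ on $(0,\infty]$ belongs to some $\G_\delta$. If the log-likelihood is concave, then C3 follows from C1 and C2; see the end of Appendix~\ref{SS:root}.

With $w$ as in \eqref{eq:mu}, define
\[ \bar w(s)=\E\{w(X_1)\mid X_1>s\}, \qquad v(s)=\E\{D_1w(T_1)\mid T_1>s\}, \]
taking $v(s)=0$ if $S(s)=0$. Next, put
\[ \Sigma=\int_{(0,\infty)}v(s)v(s)^\top\bar F(s)\frac{S(s)}{S(s-)}\,G(ds), \]
\[ Q^\star=n\bar F(\Tn)\hatS(\Tn), \qquad \zeta=Q^\star\{\lambda\bar w(\Tn)-v(\Tn)\}. \]
Writing $b'$ and $b''$ for the gradient (a row vector) and Hessian of $b$ at $\mu(G)$, let
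\begin{equation}
\label{eq:B}
B(G)=\tfrac12\tr(b''\Sigma), \qquad B_n(G)=B(G)+\E(b'\zeta).
\end{equation}
To leading order, $B_n(G)/n$ is the bias of the plug-in Bartlett factor $b(\mu(\hatG))$. Its first part comes from the curvature of $b$. Its second part is the tail bias of a Kaplan--Meier integral \citep[cf.][]{gill1980,stute1994}.

Finally, let $\Gamma$ and $\gamma$ be the upper tail function and density of $\chisq(k)$. Define $x_\alpha$ by $\Gamma(x_\alpha)=\alpha$, and put $\omega(\alpha)=x_\alpha\gamma(x_\alpha)/k$.

\subsection{Validity properties}

\begin{thm}
\label{thm:main}
Assume C1--C3, and let $\lambda\in\{0,1\}$. For every $\delta\in(0,1)$ and $\eps>0$,
\begin{equation}
\label{eq:main}
\prob_{\theta,G}\{p_Y(\theta;\hatG)\le\alpha\}=\alpha-\frac{\omega(\alpha)B_n(G)}{n^2}+O(n^{-5/2+\eps})
\end{equation}
and $B_n(G)=O(n^\eps)$, uniformly in $\alpha\in(0,1)$ and $G\in\G_\delta$. If $G$ is fixed and has bounded support, then $B_n(G)\to B(G)$.
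\end{thm}

\begin{proof}
See Appendix~\ref{S:proof1}.
\end{proof}

The Kolmogorov distance between the law of $p_Y(\theta;\hatG)$ and $\unif(0,1)$ is therefore $O(n^{-2+\eps})$ uniformly over $\G_\delta$, and $O(n^{-2})$ under bounded follow-up. For comparison, chi-square calibration has error $\omega(\alpha)b/n+O(n^{-2})$ by Lemma~\ref{lem:expansion}. The simulation in effect estimates $b$ to within $n^{-1/2}$, which suggests an error of order $n^{-3/2}$. The further gain arises because the estimation error averages out given $W$, leaving only its bias.

To find the exact size of $B_n$, we need to know the right tail of the model.
\begin{itemize}
\item[C4.] For some $\sigma\ge0$, as $t\to\infty$, the vectors $\partial\log h/(\log\Lambda)^\sigma$ and $\partial\Lambda/\{\Lambda(\log\Lambda)^\sigma\}$ tend to the same nonzero limit. For $1\le|\nu|\le4$, both $\partial^\nu\log h$ and $\partial^\nu\Lambda/\Lambda$ are eventually bounded by a power of $\log\Lambda$.
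\end{itemize}

\begin{thm}
\label{thm:rate}
Assume C1--C4, fix $\delta\in(0,1)$, and let $\varrho_n=(\log n)^2(\log\log n)^{4\sigma}$.
\begin{itemize}
\item[(a)] For either $\lambda$, $\sup_\alpha\sup_{G\in\G_\delta}|\err_n(\alpha,G)|=O(n^{-2}\varrho_n)$.
\item[(b)] For $\lambda=1$ and each $\alpha\in(0,1)$, $\liminf_n n^2\varrho_n^{-1}\sup_{G\in\G_\delta}\err_n(\alpha,G)>0$.
\item[(c)] For $\lambda=0$, there is a constant $c$ such that $\err_n(\alpha,G)\le cn^{-2}$ for all $n$, all $\alpha$ and all $G\in\G_\delta$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{S:proof2}.
\end{proof}

By (a) and (b), the worst-case error of the original method has exact order $n^{-2}\varrho_n$, and this order is attained in the direction of undercoverage. By (c), Efron's convention removes the logarithms from that direction at no computational cost.

\subsection{An adjusted association and its implementation}
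\label{SS:adjust}

The lower bound in Theorem~\ref{thm:rate} can be overcome by adjusting the statistic before simulating. We use successive inversion of an Edgeworth expansion, a classical device \citep[e.g.,][]{withers1983,cordeiro1991}. Set $W^{(0)}=W$ and
\begin{equation}
\label{eq:adjust}
W^{(j)}=W^{(j-1)}\bigl\{1-\tfrac12n^{-j}\pi_j(W^{(j-1)},\bar m)\bigr\}^2, \quad j\ge1.
\end{equation}
Here $\bar m$ holds finitely many sample moments of the log-likelihood derivatives at $\theta$, and $m=\E\bar m$. The polynomial $\pi_j(\cdot,m)$ is such that $x\gamma(x)\pi_j(x,m)$ is the coefficient of $n^{-j}$ in the expansion of $\prob(W^{(j-1)}\ge x)$, whose existence is part of the proof. In particular, $\pi_1=b/k$. The factor in braces is truncated to $[1/2,3/2]$, and is set to 1 if $W$ is infinite or the observed information at $\theta$ is not positive definite. Let $p^{(j)}_Y(\theta;\hatG)$ be the plug-in plausibility with $\exp(-W^{(j)}/2)$ in place of $R_Y(\theta)$.

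\begin{thm}
\label{thm:adjust}
Assume C1--C3. For either $\lambda$ and every $j\ge1$, $\delta\in(0,1)$ and $\eps>0$,
\[ \sup_\alpha\sup_{G\in\G_\delta}\bigl|\prob_{\theta,G}\{p_Y^{(j)}(\theta;\hatG)\le\alpha\}-\alpha\bigr|=O(n^{-j-3/2+\eps}). \]
\end{thm}

\begin{proof}
See Appendix~\ref{S:proof3}.
\end{proof}

Since $W^{(j)}-W\to0$ in probability, the adjustment does not change limiting power against contiguous alternatives.

In practice the plausibility $p$ is estimated from $M$ simulated data sets. Suppose one reports $(1+M')/(M+1)$, where $M'$ counts the simulated relative likelihoods that are no larger than the observed one. Given the data, $M'$ is binomial$(M,p)$. So the probability of a report at most $\alpha$ is the mean of a nonincreasing $[0,1]$-valued function of $p$, and for uniform $p$ it equals $\lfloor\alpha(M+1)\rfloor/(M+1)\le\alpha$. All our uniform upper bounds on undercoverage therefore hold for every $M$.

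\section{Examples}
\label{S:examples}

Each model in \citet{cm} can be parametrized so that $\Lambda_\vartheta(t)=\Lambda_*(\vartheta_1+\vartheta_2\log t)$ for a fixed function $\Lambda_*$. The log-likelihood is then concave, which takes care of C3. The time change $t\mapsto e^{\theta_1}t^{\theta_2}$ preserves the family and the relative likelihood, and it commutes with the Kaplan--Meier estimator. We may thus take $\theta=(0,1)$, and the bounds in Theorems~\ref{thm:main} and~\ref{thm:rate} are uniform over the whole parameter space. Below, $z=\log t$.

\subsection{Exponential}

Here $\Lambda_*(z)=e^z$ and $\vartheta_2=1$ is known. The score of an event is $1-t$, and C1--C4 hold with $\sigma=0$. The worst-case error of the original method has exact order $n^{-2}(\log n)^2$.

Put $\mu_j=\E(D_1T_1^j)$. Then $\kappa_{11}=\kappa_{111}=\kappa_{1111}=-\mu_0$, with first derivative $\mu_1-\mu_0$ and second derivative $3\mu_1-\mu_0-\mu_2$. Since \eqref{eq:B} is unaffected by a linear change of coordinates, we may use $w(t)=(1,t,t^2)^\top$, and \eqref{eq:lawley} becomes
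\begin{equation}
\label{eq:bexp}
b=\frac1{6\mu_0}-\frac{\mu_2}{\mu_0^2}+\frac{2\mu_1^2}{\mu_0^3}.
\end{equation}

Suppose first that $G$ is a fixed exponential distribution, so $\mu_0\in(0,1)$. By \eqref{eq:bexp} and lack of memory,
\[ b'\{\lambda\bar w(s)-v(s)\}=-(\lambda-\mu_0)(s/\mu_0)^2+O(1+s). \]
The $D_i$ are independent of the $T_i$, so $\hatS(\Tn)$ is independent of $U=e^{-\Tn/\mu_0}\sim{\sf Beta}(1,n)$. Since $\bar F(\Tn)=U^{\mu_0}$,
\[ \E Q^\star=n\prod_{j=1}^n\frac{j-1+\mu_0}{j}\prod_{j=1}^n\frac{j}{j+\mu_0}=\frac{n\mu_0}{n+\mu_0}. \]
Weighting by $U^{\mu_0}$ turns the law of $U$ into ${\sf Beta}(1+\mu_0,n)$, under which $(\log U)^2$ has mean $(\log n)^2+O(\log n)$. Theorem~\ref{thm:main} gives
\[ \err_n(\alpha,G)=\omega(\alpha)\,\mu_0(\lambda-\mu_0)\frac{(\log n)^2}{n^2}+O\Bigl(\frac{\log n}{n^2}\Bigr). \]
At each level and for all large $n$, the original method undercovers, while Efron's version is conservative.

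Now let $G$ put mass $\varepsilon$ at $s$ and the rest at $s'>s$. As $\varepsilon\to0$ and $s'\to\infty$, we have $\mu\to(1,1,2)^\top$ and $v(s)\to(1,s+1,s^2+2s+2)^\top$. By \eqref{eq:bexp},
\[ B(G)/\varepsilon\to e^{-s}(\tfrac16-4s+4s^2). \]
This is negative at $s=1/2$ and positive at $s=2$. So errors of exact order $n^{-2}$ occur with both signs under bounded follow-up, and the order in Theorem~\ref{thm:rate}(c) cannot be improved.

\subsection{Weibull}

Again $\Lambda_*(z)=e^z$, now with $\vartheta_2$ unknown. On the ball of radius $1/2$, each $E_\nu(t)$ is bounded by a polynomial in $t$ and $|z|$, and $\sup_\vartheta f_\vartheta(t)$ by a multiple of $(t^{-1/2}+t^{1/2})e^{-c\sqrt t}$. This gives C1. The scores of an event are $1-e^z$ and $1+z(1-e^z)$, which gives C2. We have $z=\log\Lambda$ and
\[ \partial\log h=(1,1+z)^\top, \qquad \partial^\nu\Lambda/\Lambda=z^{\nu_2}, \]
and the higher derivatives of $\log h$ are constant in $t$. So C4 holds with $\sigma=1$, and the exact worst-case order is $n^{-2}(\log n)^2(\log\log n)^4$.

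\subsection{Log-normal}

Here $\Lambda_*$ is the standard normal cumulative hazard. The envelopes grow polynomially in $|z|$ and $t\sup_\vartheta f_\vartheta(t)=O(e^{-cz^2})$, so C1 holds. The scores $-z$ and $1-z^2$ give C2. By differentiating $1/\Lambda_*'(z)=\int_0^\infty e^{-zx-x^2/2}dx$, we find that, as $z\to\infty$,
\[ \Lambda_*'\sim z, \quad (\log\Lambda_*')'\sim z^{-1}, \quad (\log\Lambda_*')^{(j)}=O(z^{-j}), \quad \Lambda_*^{(j)}=O(z^{2-j}), \quad j\ge1. \]
It follows that $\partial\log h$ and $\partial\Lambda/\Lambda$ both tend to $(0,2)^\top$, and that the higher derivatives in C4 are bounded. So $\sigma=0$, and the exact worst-case order is $n^{-2}(\log n)^2$. The map $t\mapsto1/t$ preserves this family and exchanges left and right censoring. The same conclusions therefore apply to the left-censored example of \citet{cm}.

\section{Conclusion}
\label{S:discuss}

We have identified the leading calibration error of the Kaplan--Meier plug-in inferential model. In the standard models it is $n^{-2}$ up to logarithms, uniformly in the censoring distribution. This confirms the suggestion of \citet{cm} that the method is much more accurate than their limit theorem shows. It also shows that the method is not exactly valid, and that the treatment of the last observation determines the sign of its largest errors.

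Our conditions on the lifetime model are stronger than those needed for a first-order limit. The constants in the remainders are not explicit, so the results do not certify a numerical coverage at, say, $n=15$. Relative errors at very small $\alpha$, and censoring that depends on covariates, are not treated here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{S:proof1}

\subsection{Conventions}

All bounds are uniform in $G\in\G_\delta$, $n$ is large, and $c$ denotes positive constants that may change from line to line. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-q})$ for every $q$. An event is {\em overwhelming} if its complement has probability $O(n^{-\infty})$. We write $U\prec a$, or $U=\Op(a)$, if $\{|U|\le n^\eps a\}$ is overwhelming for every $\eps>0$. By Cauchy--Schwarz, we may take expectations in such bounds when $\E|U|^2$ grows at most polynomially, which will be so whenever we do. A centered mean of iid variables with bounded moments of all orders is $\Op(n^{-1/2})$.

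By C1, $|\partial^\nu\ell_\vartheta(T_1,D_1)|\le E_\nu(X_1)$ for $\vartheta$ near $\theta$. These derivatives therefore have bounded moments, and differentiation under the integral sign is justified. Choose $\tau$ with $F(\tau)=\delta/2$. Since $\delta\le\int S\,dF\le\delta/2+S(\tau)$, we have $S(\tau)\ge\delta/2$. The Fisher information $I$ of one observation thus dominates $(\delta/2)\int_0^\tau(\partial\log f)(\partial\log f)^\top dF$, which is positive definite by C2. Put
\[ z_i=I^{-1/2}\partial\ell(T_i,D_i), \qquad Z^\circ=n^{-1/2}\textstyle\sum_iz_i, \]
and let $N$ be a standard normal vector in $\RR^k$, independent of the data.

\subsection{Kaplan--Meier integrals}

Let $A(t)=\int_{(0,t]}G(ds)/S(s-)$, with $A(\infty)$ its limit, and let
\[ M_i(t)=1(T_i\le t,D_i=0)-A(t\wedge T_i), \qquad M=\textstyle\sum_iM_i. \]
These are martingales, and $\langle M\rangle=\int K(1-\Delta A)\,dA$ \citep{gill1980}. We have $A(C_1)\le1-\log S(C_1-)$, and $S(C_1-)$ is stochastically at least uniform. So $A(T_1)$ has bounded moments and $\E A(\Tn)^q=O(\log^qn)$. For $s\le\Tn$, define the predictable process
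\[ Q(s)=n\bar F(s)\hatS(s-)/K(s). \]

\begin{lem}
\label{lem:km}
We have $\E(Q^\star)^q\le q!$ for all integers $q\ge1$, and
\begin{equation}
\label{eq:Q}
\sup_{s\le\Tn}K(s)^{1/2}|Q(s)-1|\prec1.
\end{equation}
Let $w$ be any function with all moments finite under $F$. Define $\mu$, $v$, $\Sigma$ and $\zeta$ from it as before, and put $\hat\mu=\mu(\hatG)$. Then
\begin{equation}
\label{eq:km}
\hat\mu-\mu=\bar\psi+\frac{\zeta-\rho}{n}, \qquad \psi_i=-\int v\,dM_i, \quad \rho=\int(Q-1)v\,dM.
\end{equation}
The $\psi_i$ are iid with mean zero, covariance $\Sigma$ and bounded moments, and $\zeta,\rho\prec1$.
\end{lem}

\begin{proof}
Almost surely, no event time is tied with another observation. The process $N^e$ that counts events has compensator $\int K\,d\Lambda$. Consider the bounded process
\[ U(t)=\{\bar F(t)\hatS(t)\}^q\Big/\binom{K(t+)+q}{q}, \]
stopped at $\Tn$. Between observations, $dU=-qU\,d\Lambda$. At an event, $U$ is multiplied by $1+q/K$, and these jumps are exactly compensated by the drift. At a censoring time, $U$ does not increase, because $\hatS$ changes in proportion to the number at risk and $j^q/\binom{j+q}{q}$ increases with $j$. So $U$ is a supermartingale with $U(0)\le q!/n^q$. As $U(\Tn)=(Q^\star/n)^q$, the first claim follows. Also $Q(s)^q\le(q+1)n^qU(s-)$, so the maximal inequality gives $\sup Q\prec1$.

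Next, $K(s)/n=\hatS(s-)\prod(1-1/K)$, with the product over events before $s$. At those events $K$ takes distinct values larger than $K(s)$. Hence
\[ \log Q(s)=\int_{(0,s)}\frac{dN^e-K\,d\Lambda}{K}+O\{1/K(s)\}. \]
For each $j\le n$, the martingale $\int1(K\ge j)K^{-1}(dN^e-K\,d\Lambda)$ has quadratic variation at most $\sum_{i\ge j}i^{-2}\le2/j$. By the Burkholder--Davis--Gundy inequality, its supremum is $\Op(j^{-1/2})$. A union bound over $j$, with $|Q-1|\le\max(1,Q)|\log Q|$, proves \eqref{eq:Q}.

Put $S(t\mid s)=S(t)/S(s)$, with $0/0=0$. The Duhamel identity \citep[Sec.~3.2]{gill1980} states that, for $t\le\Tn$ with $S(t)>0$,
\[ \frac{\hatS(t)}{S(t)}=1-\int_{(0,t]}\frac{\hatS(s-)}{S(s)}\frac{dM(s)}{K(s)}. \]
Apply it at $t\wedge\Tn$ and multiply by $S(t)$. This gives
\[ 1-\hatG(t)-S(t)=-\int_{(0,t\wedge\Tn]}\hatS(s-)S(t\mid s)\frac{dM(s)}{K(s)}+1(t\ge\Tn)\hatS(\Tn)\{\lambda-S(t\mid\Tn)\}. \]
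The equation also holds when $S(t)=0$, since then $t\ge\Tn$ almost surely. Integrate it against $w\,dF$ and use $\int_s^\infty S(t\mid s)w(t)\,dF(t)=\bar F(s)v(s)$ to obtain \eqref{eq:km}.

Both $|v|$ and $|\bar w|$ are at most $w^*(t)=\sup_{s\le t}\E(|w(X_1)|\mid X_1>s)$. By H\"older's inequality, $w^*\le\|w\|_q\bar F^{-1/q}$ for every $q$, so $w^*(X_1)$ has all moments finite. Therefore $w^*(\Tn)\prec1$ and $\zeta\prec1$. The bound $|\psi_i|\le w^*(X_i)\{1+A(T_i)\}$ and the martingale isometry give the claims about $\psi_i$.

For $\rho$, we use the martingale inequality
\[ \E\sup|\mathcal M|^q\le c_q\{\E\langle\mathcal M\rangle_\infty^{q/2}+\E\sup|\Delta\mathcal M|^q\}, \quad q\ge2 \]
\citep{llp1980}. Take $\mathcal M=\int H\,dM$ with $H$ predictable and $|H|\le K^{-1/2}$. Then $\langle\mathcal M\rangle_\infty\le A(\Tn)$, and jumps away from the atoms of $G$ are at most 1. At an atom $s$, given the past, $\Delta M(s)$ is a centered binomial$(K(s),\Delta A(s))$ variable, whose $q$th absolute moment is at most $c_qK(s)^{q/2}\Delta A(s)$. Summing over atoms gives $\E\sup|\Delta\mathcal M|^q\le1+c_q\E A(\Tn)$. So $\mathcal M_\infty\prec1$. By \eqref{eq:Q}, truncating the components of $(Q-1)v$ at $\pm n^\eps K^{-1/2}$ changes nothing on an overwhelming event. Hence $\rho\prec1$.
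\end{proof}

We also need an orthogonality property. For a bounded deterministic $a$, the statistic $\int a\,dM_1$ has mean zero under $\prob_{\vartheta,G}$ for every $\vartheta$. Differentiating twice at $\theta$ gives
\begin{equation}
\label{eq:orth}
\E\int a\,dM_1=0, \quad \E\Bigl[\partial\ell\int a\,dM_1\Bigr]=0, \quad \E\Bigl[(\partial^2\ell+\partial\ell\,\partial\ell^\top)\int a\,dM_1\Bigr]=0,
\end{equation}
where $\ell$ is evaluated at $(T_1,D_1)$. By dominated convergence, this extends to any $a$ bounded by a multiple of $w^*$.

\subsection{A smooth root of the likelihood ratio}
\label{SS:root}

Fix an integer $J\ge1$; Theorem~\ref{thm:main} uses $J=2$. Let $\xi(t,d)$ list the derivatives $\partial^\nu\ell(t,d)$ for $1\le|\nu|\le4J+5$. Write $\xi_i=\xi(T_i,D_i)$, with sample mean $\bar\xi$ and expectation $a^G$. For a vector $a$ indexed in this way, let $a_1$ and $a_2$ be its gradient and Hessian blocks. The $a^G$ lie in a compact subset $\mathcal K$ of $\{a:a_1=0,\ a_2\text{ negative definite}\}$.

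\begin{lem}
\label{lem:root}
There is a smooth, compactly supported, $\RR^k$-valued function $r$ that extends holomorphically to a complex neighborhood of $\mathcal K$ and satisfies there
\begin{equation}
\label{eq:r}
r(a)=(-a_2)^{-1/2}a_1+O(|a_1|^2).
\end{equation}
The vector $Z=n^{1/2}r(\bar\xi)$ satisfies $W^{1/2}=|Z|+\Op(n^{-J-1})$ and $Z=Z^\circ+\Op(n^{-1/2})$.
\end{lem}

\begin{proof}
Let $P_a(x)=\sum_\nu a_\nu x^\nu/\nu!$. By the analytic implicit function theorem, for $a$ near $\mathcal K$ this polynomial has a unique small critical point $x=x(a)=(-a_2)^{-1}a_1+O(|a_1|^2)$. Taylor's formula about that point gives
\[ 2P_a(x)=x^\top\mathcal Ix, \qquad \mathcal I=-2\int_0^1s\,\nabla^2P_a(sx)\,ds=-a_2+O(|a_1|). \]
Set $r=\mathcal I^{1/2}x$, and multiply by a smooth cutoff equal to 1 near $\mathcal K$. This gives \eqref{eq:r} and the last claim.

On an overwhelming event, the average log-likelihood $\bar\ell$ is uniformly strictly concave on a fixed small ball around $\theta$. Its gradient at $\theta$ is $\Op(n^{-1/2})$. By C3, its global maximizer is then $\theta+\Op(n^{-1/2})$. Similarly, $x(\bar\xi)\prec n^{-1/2}$ maximizes $P_{\bar\xi}$ on a fixed ball. There, $\bar\ell(\theta+x)-\bar\ell(\theta)$ and $P_{\bar\xi}(x)$ differ by at most $c|x|^{4J+6}$. Thus $W-|Z|^2\prec n^{-2J-2}$, which implies the bound on $W^{1/2}-|Z|$.
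\end{proof}

Without using C3, this argument shows that $\bar\ell<\bar\ell(\theta)$ on any fixed small sphere around $\theta$, with overwhelming probability. For a concave log-likelihood, C3 follows.

From now on, $w$ is as in \eqref{eq:mu}. We also cut $b$ off smoothly outside a neighborhood of the closure of $\{\mu(G):G\in\G_{\delta/2}\}$. Define
\[ \eta=\frac{b(\hat\mu)-b(\mu)}{2kn}, \qquad Z'=(1-\eta)Z. \]
Then $|\eta|\le c/n$ always, and $\eta\prec n^{-3/2}$ by Lemma~\ref{lem:km}.

\subsection{High frequencies}

The next lemma replaces Cram\'er's condition. We condition on everything except the positions of some event times within short cells. We then approximate the nonlinear part of the statistic by terms that involve few observations, as in the treatment of U-statistics by \citet{bgz1986}. At the highest frequencies we use only cells within which moving an event leaves $\hatG$ unchanged.

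\begin{lem}
\label{lem:high}
For every $\eps>0$, both $\E e^{iu^\top Z}$ and $\E e^{iu^\top Z'}$ are $O(n^{-\infty})$, uniformly in $|u|\ge n^{2\eps}$.
\end{lem}

\begin{proof}
We treat $Z'$; for $Z$, put $\eta=0$. We may assume $\eps<1/100$.

{\em Conditioning.} By C2 and compactness of the unit sphere, each unit vector $e$ has an interval $\J$ on which the $t$-derivative of $e^\top\partial\log f(t)$ has modulus at least $c$. These intervals can be taken of a fixed length and inside a fixed compact subset of $(0,\tau)$. Choose $e$ parallel to $I^{-1/2}u$, and divide $\J$ into equal cells of length $l\asymp n^\eps/|u|$.

Call a unit {\em free} if it has an observed event in $\J$ and, in case $|u|>n^{5/4}$, its cell contains no censored observation. Let $\F$ record the cells of the free units and the data of all other units. Whether a unit is free does not depend on the positions of events within cells. So, given $\F$, the free times are independent, with densities proportional to $fS$ on their cells. These densities are within constant factors of uniform, because $\delta/2\le S\le1$ on $\J$.

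With overwhelming probability, $K(\tau)\ge cn$ and at least $cn$ events lie in $\J$. Given the censored observations and the set of units with events in $\J$, those event times are iid with a bounded density. When $|u|>n^{5/4}$, the excluded cells have total length at most $nl=o(1)$. In either case, then, there are at least $cn$ free units with overwhelming probability. We work on these $\F$-measurable events.

{\em Analytic dependence.} Put $a^0=\E(\bar\xi\mid\F)$ and $\beta=\bar\xi-a^0$. For each censored time $s\in\J$, put $y_s=\{K(s)-\E(K(s)\mid\F)\}/n$. Given $\F$, the estimate $\hat\mu$ depends on the data only through $y=(y_s)$. If $|u|>n^{5/4}$, then $y=0$ identically, and we omit these coordinates.

For complex $y$ with $\|y\|_\infty$ below a small constant, the denominators $K(s)$, $s\in\J$, have modulus at least $cn$. There are at most $n$ censored observations, so the products defining $\hatS$ stay bounded. Hence $\hat\mu(y)$ is bounded and holomorphic there, and Schwarz's lemma gives $|\hat\mu(y)-\hat\mu(0)|\le c\|y\|_\infty$.

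Each coordinate of $\beta$ is a sum of conditionally independent centered terms of size $O(l/n)$, one for each free unit. The same holds for $y$, with terms of size at most $1/n$. Consider the complex polydisc
\[ \D=\{(\beta,y):\|\beta\|_\infty\le ln^{2\eps-1/2},\ \|y\|_\infty\le n^{2\eps-1/2}\}. \]
By Hoeffding's inequality, the actual $(\beta,y)$ is $\Op(n^{-1/2})$ in maximum norm, and it lies in $n^{-\eps}\D$ except with conditional probability $O(ne^{-cn^{2\eps}})$. With Lemma~\ref{lem:km}, this lets us restrict further to the overwhelming $\F$-measurable event that $|a^0-a^G|\le n^{\eps-1/2}$ and $|\hat\mu(0)-\mu|\le n^{-1/4}$.

On $\D$, the functions $Z=n^{1/2}r(a^0+\beta)$ and $\eta=\eta(y)$ are now holomorphic, with
\[ |Z|\le cn^\eps, \quad |\beta|\le cn^{\eps-1/2}, \quad n^{1/2}|u||\beta|\le cn^{3\eps}, \quad |\eta(y)-\eta(0)|\le cn^{2\eps-3/2}. \]
Write
\[ u^\top Z'=\{1-\eta(0)\}n^{1/2}u^\top r(a^0)+n^{1/2}u^\top r'(a^0)\beta+\mathcal R(\beta,y). \]
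The remainder has three parts. The nonlinearity of $r$ contributes $O(n^{4\eps-1/2})$. The product of $\eta(0)$ with the increment of $u^\top Z$ contributes $O(n^{3\eps-1})$. The term $\{\eta(y)-\eta(0)\}u^\top Z$ is absent if $|u|>n^{5/4}$ and is $O(n^{3\eps-1/4})$ otherwise. So $|\mathcal R|\le1$ on $\D$.

{\em Polynomial approximation.} Fix $q$, and let $\Pi$ be the Taylor polynomial of $e^{i\mathcal R}$ of degree $q$. Rescale the coordinates so that $\D$ is the unit polydisc. By Cauchy's estimates, each Taylor coefficient is at most $e$ in modulus, and so is each homogeneous part on $\D$. Hence $|e^{i\mathcal R}-\Pi|\le cn^{-\eps q}$ on $n^{-\eps}\D$. Expanding the coordinates into their summands writes $\Pi$ as a sum of $O(n^{2q})$ bounded terms, each depending on at most $q$ free times. In particular, the event $(\beta,y)\notin n^{-\eps}\D$ contributes only $O(n^{-\infty})$ when we replace $e^{i\mathcal R}$ by $\Pi$.

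Up to an $\F$-measurable constant, the linear term is the sum over free units of $U_j=n^{-1/2}u^\top r'(a^0)\xi(T_j,1)$. By \eqref{eq:r}, $r'(a^0)=(I^{-1/2},0)+o(1)$. So the slope of $U_j$ in $T_j$ has constant sign and exact order $|u|n^{-1/2}$ on $\J$. Given $\F$, therefore, $U_j$ has range $O(n^{\eps-1/2})$ and variance at least $cn^{2\eps-1}$. With $\tilde U_j$ a conditionally independent copy,
\[ |\E(e^{iU_j}\mid\F)|^2=\E\{\cos(U_j-\tilde U_j)\mid\F\}\le1-cn^{2\eps-1}. \]
For each term of $\Pi$, at least $cn-q$ such factors come out of the conditional expectation. Thus
\[ |\E e^{iu^\top Z'}|=O(n^{-\eps q})+O(n^{2q}e^{-cn^{2\eps}})+O(n^{-\infty}), \]
and $q$ is arbitrary.
\end{proof}

\begin{lem}
\label{lem:invert}
Let $U\prec1$ be a random vector whose characteristic function decays as in Lemma~\ref{lem:high}. Let $\phi_n$ be the density of $N$ times a polynomial of bounded degree with bounded coefficients, and let $\hat\phi_n$ be its Fourier transform. Suppose that $\hat\phi_n(0)=1$ and
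\[ \E e^{iu^\top U}=\hat\phi_n(u)+\Op\{(1+|u|)^cn^{-J-1/2}\}, \quad |u|\le n^{1/10}. \]
Then $\prob(|U|\ge z)=\int_{|x|\ge z}\phi_n(x)\,dx+\Op(n^{-J-1/2})$, uniformly in $z\ge0$.
\end{lem}

\begin{proof}
The density of $U+n^{-J-1}N$ differs from $\phi_n$ by at most
\[ \int\bigl|\E e^{iu^\top U}\exp(-n^{-2J-2}|u|^2/2)-\hat\phi_n(u)\bigr|\,du. \]
The region $|u|\le n^{2\eps}$ contributes $O(n^{c\eps-J-1/2})$, and the rest contributes $O(n^{-\infty})$. Integrate this bound over balls of radius at most $n^\eps$; both measures have total variation $O(n^{-\infty})$ outside the largest such ball. The added noise is $\Op(n^{-J-1})$. It can be removed because $z\mapsto\int_{|x|\ge z}\phi_n$ is uniformly Lipschitz.
\end{proof}

\subsection{The distribution of the likelihood ratio}

\begin{lem}
\label{lem:expansion}
Uniformly in $x\ge0$,
\begin{equation}
\label{eq:expansion}
\prob(W\ge x)=\Gamma(x)+x\gamma(x)\sum_{j=1}^Jn^{-j}q_j(x,m(G))+\Op(n^{-J-1/2}).
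\end{equation}
Here $m(G)$ lists finitely many moments of $\xi_1$. Each $q_j$ is a polynomial in $x$ that does not depend on $\delta$, with coefficients analytic in $m$ wherever the Hessian block is negative definite. Moreover, $q_1=b/k$ and $m(\hatG)-m(G)\prec n^{-1/2}$.
\end{lem}

\begin{proof}
Let $V=n^{1/2}(\bar\xi-a^G)$. Taylor's formula gives
\begin{equation}
\label{eq:stoch}
Z=Z^\circ+\sum_{j=1}^{2J}n^{-j/2}r_j(V)+\Op(n^{-J-1/2}),
\end{equation}
where $r_j$ is a polynomial with $r_j(-V)=(-1)^{j+1}r_j(V)$. Expanding $e^{iu^\top(Z-Z^\circ)}$ reduces $\E e^{iu^\top Z}$ to a combination of terms $n^{-j/2}u^{\nu'}\E(V^\nu e^{iu^\top Z^\circ})$ with $|\nu|+|\nu'|\equiv j$ modulo 2.

These expectations are derivatives of $\E e^{it^\top V}$ at $t=(I^{-1/2}u,0)$. For $|t|\le cn^{1/10}$, Taylor expansion of $n\log\E\exp\{it^\top(\xi_1-a^G)/n^{1/2}\}$ gives
\[ \E e^{it^\top V}=e^{-t^\top\mathrm{Cov}(\xi_1)t/2}\Bigl\{1+\sum_{j=1}^{2J}n^{-j/2}\tilde P_j(it)\Bigr\}+O\{(1+|t|)^cn^{-J-1/2}\}. \]
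Here $\tilde P_j$ is a polynomial with the parity of $j$, and each fixed derivative of the remainder obeys a bound of the same form. This step needs only bounded moments, and $\mathrm{Cov}(\xi_1)$ may be singular. Consequently, for $|u|\le n^{1/10}$,
\begin{equation}
\label{eq:cf}
\E e^{iu^\top Z}=e^{-|u|^2/2}\Bigl\{1+\sum_{j=1}^{2J}n^{-j/2}P_j(iu)\Bigr\}+\Op\{(1+|u|)^cn^{-J-1/2}\},
\end{equation}
where $P_j$ has the parity of $j$ and $P_j(0)=0$. Its coefficients are polynomials in the moments of $\xi_1$ and the derivatives of $r$ at $a^G$.

Apply Lemmas~\ref{lem:high} and~\ref{lem:invert}. Odd terms integrate to zero outside any centered ball, as in \citet{bnh1988}. Each even term, averaged over spheres, is a polynomial in the squared radius with mean zero under $\chisq(k)$. By integration by parts, its tail integral is $x\gamma(x)$ times a polynomial. This proves \eqref{eq:expansion} for $|Z|^2$. The expansion is Lipschitz in $x^{1/2}$, so Lemma~\ref{lem:root} transfers it to $W$.

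Integrate the expansion for $|Z|^2$ against $jx^{j-1}$ over $[0,n^\eps]$, and compare with Lawley's theorem from Section~\ref{SS:bartlett}. This gives $\int x^j\gamma(x)(q_1-b/k)\,dx=0$ for all $j\ge1$. Since $q_1$ is a polynomial, $q_1=b/k$.

Finally, let $g(t,d)$ be a nonconstant monomial in $\xi(t,d)$. Then $g(0+,0)=0$, so
\[ \E g(T_1,D_1)=\int\Bigl\{g(t,1)-g(t,0)+\frac{1}{h(t)}\frac{d}{dt}g(t,0)\Bigr\}S(t)\,dF(t). \]
The expression in braces is a polynomial in the parameter derivatives of $\log h$ and $\Lambda$, so it has all moments finite. Lemma~\ref{lem:km} gives the last claim.
\end{proof}

\subsection{The effect of estimating the censoring distribution}

\begin{lem}
\label{lem:joint}
Let $g(z)=iu^\top z\,e^{iu^\top z}$. Then
\[ \E[g(Z)\{b(\hat\mu)-b(\mu)\}]=n^{-1}B_n(G)\,\E g(N)+\Op\{(1+|u|)^cn^{-3/2}\}. \]
\end{lem}

\begin{proof}
We omit the factor $(1+|u|)^c$ from all errors. By Lemma~\ref{lem:km},
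\[ b(\hat\mu)-b(\mu)=b'\bar\psi+\tfrac12\bar\psi^\top b''\bar\psi-n^{-1}b'\rho+n^{-1}b'\zeta+\Op(n^{-3/2}). \]
The last three displayed terms are $\Op(n^{-1})$, so in treating them we may replace $Z$ by $Z^\circ$. We use Lindeberg's replacement bound: for a function whose third derivatives grow polynomially, replacing a normalized iid sum by a normal vector with the same covariance changes the expectation by $O(n^{-1/2})$. Rank the $T_i$ in decreasing order, breaking ties at random. The rank $j_1$ of unit 1 is uniform on $\{1,\ldots,n\}$, and $K(T_1)\ge j_1$.

{\em The linear term.} Put $\psi=b'\psi_1$ and $\Omega=\E(\partial\ell\,\partial\ell^\top\psi)$. By \eqref{eq:orth}, the vector $d=\E(\xi_1\psi)$ has blocks $d_1=0$ and $d_2=-\Omega$. Let $\Phi(a)=g(n^{1/2}r(a))$, whose third derivatives are $O\{n^{3/2}(1+n^{1/2}|a-a^G|)\}$. Expand $\Phi(\bar\xi)$ about $\tilde\xi=\bar\xi-(\xi_1-a^G)/n$, which is independent of unit 1. By exchangeability,
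\[ \E\{g(Z)b'\bar\psi\}=\frac{\E\{\Phi'(\tilde\xi)d\}}{n}+\frac{\E\{\psi\,(\xi_1-a^G)^\top\Phi''(\tilde\xi)(\xi_1-a^G)\}}{2n^2}+\Op(n^{-3/2}). \]
Let $\Xi$ be the derivative of $(I+t\Omega)^{-1/2}$ at $t=0$. Because $d_1=0$, the derivative of the analytic remainder in \eqref{eq:r} along $d$ is still $O(|a_1|^2)$. Hence
\[ n^{1/2}r'(\tilde\xi)d=\Xi I^{1/2}Z^\circ+\Op(n^{-1/2}), \qquad r'(\tilde\xi)(\xi_1-a^G)=z_1+\Op(n^{-1/2}). \]
Also $\Phi''=n\,r'^\top(\nabla^2g)r'+\Op(n^{1/2})$ at $\tilde\xi$. Lindeberg's bound and Gaussian integration by parts now give
\[ \E\{g(Z)b'\bar\psi\}=n^{-1}\tr\bigl\{(\Xi I^{1/2}+\tfrac12I^{-1/2}\Omega I^{-1/2})\,\E\nabla^2g(N)\bigr\}+\Op(n^{-3/2}). \]
Differentiating the constant matrix $(I+t\Omega)^{-1/2}(I+t\Omega)(I+t\Omega)^{-1/2}$ yields
\[ \Xi I^{1/2}+I^{1/2}\Xi+I^{-1/2}\Omega I^{-1/2}=0. \]
So the first factor in the trace is antisymmetric, and the trace vanishes.

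{\em The quadratic term.} By \eqref{eq:orth}, $z_1$ and $\psi_1$ are uncorrelated. Lindeberg's bound, applied to $(Z^\circ,n^{1/2}\bar\psi)$, gives
\[ \E\{g(Z^\circ)\tfrac12\bar\psi^\top b''\bar\psi\}=n^{-1}B(G)\,\E g(N)+O(n^{-3/2}). \]

{\em The term $\rho$.} Let $\tilde Q$ be $Q$ computed as if unit 1 stayed at risk forever. It depends only on the other units, is at most $n$, and equals $Q$ on $(0,T_1]$. Thus
\[ \E\{g(Z^\circ)\rho\}=n\,\E\Bigl\{g(Z^\circ)\int(\tilde Q-1)v\,dM_1\Bigr\}. \]
Expand $g$ about $Z^\circ-n^{-1/2}z_1$. Given the other units, the constant and linear terms contribute zero by \eqref{eq:orth}. The Taylor remainder is $\Op(n^{-1})$, and the integral is $\Op(j_1^{-1/2})$ by \eqref{eq:Q}. Since $\E j_1^{-1/2}\le2n^{-1/2}$, we get $\E\{g(Z^\circ)\rho\}\prec n^{-1/2}$.

{\em The term $\zeta$.} Let $\tilde\zeta$ be $\zeta$ computed with unit 1 deleted, keeping the factor $n$. The mass $\hatS(\Tn)$ is the product of $1-1/j$ over the ranks $j$ of censored units. If $j_1\ge2$, the deletion leaves $\Tn$ unchanged. It may remove the factor $1-1/j_1$, and it multiplies each factor with $j>j_1$ by $1-(j-1)^{-2}$. The product therefore changes by a factor between $1-1/j_1$ and its reciprocal. If $j_1=1$, we use $\zeta,\tilde\zeta\prec1$. In both cases $\zeta-\tilde\zeta\prec1/j_1$, and $\E(1/j_1)\prec n^{-1}$.

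We now follow the differential equation method of \citet{tikhomirov1980}. For $\varphi(u)=\E(e^{iu^\top Z^\circ}b'\zeta)$, exchangeability and the independence of $\tilde\zeta$ from unit 1 give
\begin{align*}
\nabla\varphi(u)&=in^{1/2}\,\E\bigl(z_1e^{iu^\top z_1/\sqrt n}\bigr)\,\E\bigl(e^{iu^\top(Z^\circ-z_1/\sqrt n)}b'\tilde\zeta\bigr)+\Op(n^{-1/2})\\
&=-u\varphi(u)+\Op(n^{-1/2}).
\end{align*}
Solving along the ray from 0 to $u$ gives $\varphi(u)=e^{-|u|^2/2}\E(b'\zeta)+\Op(n^{-1/2})$. Since $\E g(N)=-|u|^2e^{-|u|^2/2}$,
\[ \E\{g(Z^\circ)b'\zeta\}=u^\top\nabla\varphi(u)=\E g(N)\,\E(b'\zeta)+\Op(n^{-1/2}). \]
Adding the four contributions proves the lemma.
\end{proof}

\subsection{Completion of the proof}
\label{SS:complete}

Lemma~\ref{lem:km} shows that $B(G)$ is bounded and $B_n(G)\prec1$. Take $J=2$, and let $\Psi(z)$ be the expansion in \eqref{eq:expansion} at $x=z^2$, without its remainder. By Lemma~\ref{lem:joint} and $\eta\prec n^{-3/2}$,
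\[ \E e^{iu^\top Z'}=\E e^{iu^\top Z}+\frac{B_n(G)}{2kn^2}|u|^2e^{-|u|^2/2}+\Op\{(1+|u|)^cn^{-5/2}\}. \]
The function $|u|^2e^{-|u|^2/2}$ is the derivative at $t=0$ of the characteristic function of $(1-t)N$. The corresponding derivative of $\prob\{|(1-t)N|\ge z\}$ is $-2z^2\gamma(z^2)$. So \eqref{eq:cf} and Lemmas~\ref{lem:high} and~\ref{lem:invert} give
\begin{equation}
\label{eq:Zprime}
\prob(|Z'|\ge z)=\Psi(z)-\frac{B_n(G)}{kn^2}z^2\gamma(z^2)+\Op(n^{-5/2}).
\end{equation}

Lemma~\ref{lem:km} with $w=1$ shows that $\hatG\in\G_{\delta/2}$ with overwhelming probability. Lemma~\ref{lem:expansion} is uniform over that class, so it applies to the simulated distribution. Together with Lemma~\ref{lem:root} and $m(\hatG)-m(G)\prec n^{-1/2}$, it gives
\begin{align*}
p_Y(\theta;\hatG)&=\Psi(|Z|)+2\eta|Z|^2\gamma(|Z|^2)+\Op(n^{-5/2})\\
&=\Psi(|Z'|)+\Op(n^{-5/2}).
\end{align*}
The second line uses $z\Psi'(z)=-2z^2\gamma(z^2)+O(n^{-1})$ and the boundedness of $z^2\Psi''(z)$.

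Let $\bar H(z)=\prob(W^{1/2}\ge z)$, a nonincreasing function, and let $\varepsilon_n=n^{-5/2+\eps}$. Then $|\bar H-\Psi|\le\varepsilon_n$, and $|p_Y(\theta;\hatG)-\bar H(|Z'|)|\le2\varepsilon_n$ on an overwhelming event. As $\Psi$ is continuous with $\Psi(0)=1$ and $\Psi(\infty)=0$, we can choose $z_\pm$ with $\Psi(z_\pm)=\alpha\pm4\varepsilon_n$ whenever these values lie in $(0,1)$. On that event,
\[ |Z'|\ge z_-\ \Longrightarrow\ p_Y(\theta;\hatG)\le\alpha\ \Longrightarrow\ |Z'|\ge z_+. \]
The derivative $\omega'(\alpha)=(x_\alpha-k)/(2k)$ is square integrable on $(0,1)$, so $\omega$ is H\"older continuous with exponent $1/2$. Since $\Gamma(z_\pm^2)=\alpha+O(n^{-1})$, we have $z_\pm^2\gamma(z_\pm^2)/k=\omega(\alpha)+O(n^{-1/2})$. Applying \eqref{eq:Zprime} at $z_\pm$ proves \eqref{eq:main}. If $\alpha-4\varepsilon_n\le0$ or $\alpha+4\varepsilon_n\ge1$, the trivial bound 0 or 1 suffices on that side, because then $\omega(\alpha)=O(\varepsilon_n^{1/2})$.

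Finally, let $G$ be fixed and supported in $(0,t_1]$, and put $a=\bar FS$. The probability that the largest observation is an event is
\[ \int_0^{t_1}na(1-a)^{n-1}\,d\Lambda. \]
The integrand is at most 1 and tends to zero pointwise, so this probability tends to zero. Otherwise $\zeta=0$. Since $|\zeta|\le2w^*(t_1)Q^\star$ and $\E(Q^\star)^2\le2$, Cauchy--Schwarz gives $B_n(G)\to B(G)$. \qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{S:proof2}

Each $e_\nu$ is a polynomial in the derivatives of $\log h$, with $e_{rt}=-\partial_r\log h\,\partial_t\log h$ for parameter indices $r$ and $t$. Also $\log f=\log h-\Lambda$. By C4, the component of $w$ that belongs to $\kappa_{rt}^{(su)}$ is
\[ -\partial_r\log h\,\partial_t\log h\,\partial_s\Lambda\,\partial_u\Lambda+O\{\Lambda(\log\Lambda)^c\} \]
as $\Lambda\to\infty$, and all other components are $O\{\Lambda(\log\Lambda)^c\}$. From \eqref{eq:lawley},
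\[ b'w=-\{(\partial\log h)^\top I^{-1}\partial\Lambda\}^2+O\{\Lambda(\log\Lambda)^c\}. \]
The eigenvalues of $I$ are bounded above and away from zero on $\G_\delta$. So there is a $t_0$, not depending on $G$, such that
\begin{equation}
\label{eq:tail}
-b'w(t)\asymp\varrho(\Lambda(t)) \quad\text{for } t\ge t_0, \qquad \varrho(x)=x^2(\log x)^{4\sigma}.
\end{equation}
By Theorem~\ref{thm:main} and the boundedness of $B(G)$, it remains to bound $\E(b'\zeta)$.

(a) Given $X_1>s$, the variable $\Lambda(X_1)-\Lambda(s)$ is standard exponential. By \eqref{eq:tail} and the integrability of $w$, both $|b'\bar w(s)|$ and $|b'v(s)|$ are at most $c\varrho(3+\Lambda(s))$. Now $\Lambda(\Tn)$ is at most the maximum of $n$ standard exponentials, and $\E(Q^\star)^2\le2$. Cauchy--Schwarz gives $\E|b'\zeta|=O(\varrho_n)$.

(b) Let $G_n$ be the point mass at the $t_n$ with $\bar F(t_n)=1/n$. It lies in $\G_\delta$ for large $n$, and it has $\Sigma=0$. If any unit is censored, then $\zeta=0$. Otherwise $\hatS(\Tn)=1$ and $\zeta=n\int_{t_n}^\infty w\,dF=\bar w(t_n)$. Since $\Lambda(t_n)=\log n$, \eqref{eq:tail} gives
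\[ B_n(G_n)=(1-1/n)^n\,b'\bar w(t_n)\le-c\varrho_n. \]
Theorem~\ref{thm:main} is uniform in $G$, so it applies along this sequence.

(c) We have $b'v(s)\le\E\{(b'w(X_1))_+\mid X_1>s\}$. By \eqref{eq:tail}, the right-hand side is zero for $s\ge t_0$, and it is at most $\int|b'w|\,dF/\bar F(t_0)$ for $s<t_0$. For $\lambda=0$, therefore, $\E(b'\zeta)\ge-c\,\E Q^\star\ge-c$. Enlarging the constant covers the finitely many small $n$. \qed

\section{Proof of Theorem~\ref{thm:adjust}}
\label{S:proof3}

We show by induction that $W^{(j)}$ is well defined and that, for every $\delta$, uniformly in $x$,
\begin{equation}
\label{eq:induct}
\prob(W^{(j)}\ge x)=\Gamma(x)+n^{-j-1}x\gamma(x)\pi_{j+1}(x,m(G))+\Op(n^{-j-3/2}),
\end{equation}
where $\pi_{j+1}$ has the properties of the $q$'s in Lemma~\ref{lem:expansion}. For $j=0$, this is that lemma with $J=1$. Suppose it holds up to $j-1$. The truncation and default value in \eqref{eq:adjust} are inactive on an overwhelming event, so we can ignore them.

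We first check that $W^{(j)}$ has an expansion of the form \eqref{eq:expansion} with $J=j+1$. Append to $\xi$ the monomials that make up $\bar m$, and cut the coefficients of $\pi_1,\ldots,\pi_j$ off smoothly outside a neighborhood of the relevant compact set. Define $Z^{(0)}=Z$ and
\[ Z^{(i)}=Z^{(i-1)}\{1-\tfrac12n^{-i}\pi_i(|Z^{(i-1)}|^2,\bar m)\}, \quad i\le j. \]
The proof of \eqref{eq:expansion} used three facts about $Z$, and each holds for $Z^{(j)}$.
\begin{itemize}
\item By Lemma~\ref{lem:root}, $(W^{(j)})^{1/2}=|Z^{(j)}|+\Op(n^{-J-1})$.
\item As a function of $(V,n^{-1/2})$, the vector $Z^{(j)}$ is smooth and odd, and it equals $Z^\circ$ when the second argument is zero. So it has an expansion \eqref{eq:stoch} with the same parities.
\item On the polydisc $\D$ in the proof of Lemma~\ref{lem:high}, $Z^{(j)}-Z$ is holomorphic, with gradient $O(n^{c\eps-1/2})$ in $\beta$. Its increment adds $O(n^{c\eps-1})$ to $\mathcal R$. For small $\eps$ we still have $|\mathcal R|\le1$, so that lemma holds for $Z^{(j)}$.
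\end{itemize}

Next, $\bar m-m(G)\prec n^{-1/2}$. At $z=(W^{(j-1)})^{1/2}\prec1$, we therefore have
\[ (W^{(j)})^{1/2}=z\{1-\tfrac12n^{-j}\pi_j(z^2,m(G))\}+\Op(n^{-j-1/2}). \]
For small $\eps$, the map on the right is increasing on $[0,n^\eps]$, with inverse $z\{1+\frac12n^{-j}\pi_j(z^2,m(G))\}+O(n^{c\eps-2j})$. Substituting this into \eqref{eq:induct} for $j-1$ cancels the term of order $n^{-j}$, so
\[ \prob(W^{(j)}\ge x)=\Gamma(x)+\Op(n^{-j-1/2}). \]
The first $j$ coefficients in the expansion of $W^{(j)}$ thus vanish at every $G$. This proves \eqref{eq:induct}.

Now apply \eqref{eq:induct} at both $G$ and $\hatG\in\G_{\delta/2}$. Because $m(\hatG)-m(G)\prec n^{-1/2}$, the simulated and true tail functions of $W^{(j)}$ differ uniformly by $\Op(n^{-j-3/2})$. The true one is within the same distance of a continuous function running from 1 to 0. The comparison with $z_\pm$ in Appendix~\ref{SS:complete}, with $(W^{(j)})^{1/2}$ in place of $|Z'|$ and $\varepsilon_n=n^{-j-3/2+\eps}$, completes the proof. \qed

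\end{document}
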